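# A Gauss–Newton Theorem without the Mysovskii Condition

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction. 2. Convergence of Gauss–Newton Methods — the Orthogonal Case. 3. Uniqueness of the Residual. 4. Convergence of Gauss–Newton Methods — the Oblique Case. 5. An Example and Two Counter–Examples.

## Abstract

The semilocal Gauss–Newton theorems of Ben–Israel and of Deuflhard and Potra combine a bound $\lambda<1$ on the variation of the pseudo–inverse, applied to the residual, with a bound on the linearization error. We show that the second hypothesis can be deleted. For any $C^1$ mapping, a pointwise form of the first makes the corrections contract by the optimal factor $\lambda$, provided the domain contains an explicit ball around the starting point. The rank of the Jacobian may be deficient and may vary.

If the bound holds on all of $\mathbb R^n$, the iteration converges from every starting point and the stationary set is contractible. If in addition the rank is constant or the mapping is $C^{\max(n,2)}$, all stationary points are global minimizers with the same residual. For $C^2$ mappings and $\lambda<1/2$ the stationary set is a manifold, and $1/2$ is optimal. For outer inverses whose projectors are oblique and of norm at most $M$, the convergence threshold for $\lambda$ has exact order $1/M$.

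## 1. Introduction

Semilocal convergence theorems for the Gauss–Newton method usually control two quantities. One is the error of linearization, and the other is the variation of the pseudo–inverse. This pattern goes back to BEN–ISRAEL [1]. In DEUFLHARD/POTRA [6, Theorem 2.2] the two quantities are a Mysovskii constant $\omega$ and a constant $\lambda<1$, both measured in parameter space, and the length $\alpha$ of the first correction must satisfy $\alpha\omega<2(1-\lambda)$. Other results for rank–deficient problems restrict the linearization error by a Lipschitz, majorant or Smale–type condition; see DEUFLHARD/HEINDL [5], HÄUSSLER [8], NASHED/CHEN [12], DEDIEU/KIM [4], LI/HU/WANG [10] and GONÇALVES/OLIVEIRA [7]. The local theory of ZENG [14] covers nonisolated zeros that form a manifold along which the rank is constant.

The present paper asks whether $\omega$ is needed at all once $\lambda<1$ is known. For full column rank it is not, since the iteration mapping is then a contraction. For deficient rank that argument fails: in the counter–example of [6], the iteration mapping fixes a whole line. We show that the *corrections* nevertheless contract by the factor $\lambda$, in every rank and even across changes of rank. We then determine what remains of uniqueness, and how the result depends on choosing the shortest correction. The counter–example of [6] turns out to satisfy our hypothesis on the whole plane, including the singular solution where two solution lines cross. Its constant, $\lambda=1/2$, is the smallest for which a $C^2$ problem can have a singular solution set.

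## 2. Convergence of Gauss–Newton Methods — the Orthogonal Case

Throughout, $D\subset\mathbb R^n$ is open, $F:D\to\mathbb R^m$ is continuously differentiable, and $m,n$ are arbitrary. Norms are Euclidean or spectral. Open and closed balls are written $B_r(x)$ and $\overline S(x,r)$. For the problem

$$g(x):=\tfrac12\|F(x)\|^2=\min \tag{2.1}$$

we study the iteration

$$x^{k+1}=x^k-\Gamma(x^k)F(x^k),\qquad k=0,1,\dots \tag{2.2}$$

Here $\Gamma(x)$ is an outer inverse of $F'(x)$, that is, $\Gamma F'\Gamma=\Gamma$. It need not be continuous in $x$. Put

$$N(x):=\Gamma(x)F(x),\quad H(x):=x-N(x),\quad P(x):=\Gamma(x)F'(x),\quad Q(x):=I-P(x).$$

Then $P(x)$ is a projector, and

$$Q(x)N(x)=0. \tag{2.3}$$

We speak of the *orthogonal case* if every $P(x)$ is an orthogonal projector. This includes the ordinary Gauss–Newton method, $\Gamma(x)=F'(x)^+$, and its variants with a truncated singular value decomposition.

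For comparison we recall the following result of DEUFLHARD/POTRA, stated for a constant $\lambda$.

**Theorem 2.1** [6, Theorem 2.2]. *Let $D$ be convex, let $F'$ have full column rank, and let $\Gamma=(F')^+$. Assume that*

$$\|(\Gamma(y)-\Gamma(x))F(x)\|\le\lambda\|y-x\|\qquad\forall x,y\in D, \tag{2.4}$$

*and that*

$$
\begin{aligned}
&\text{a)}\quad \|N(x^0)\|\le\alpha,\\
&\text{b)}\quad \|\Gamma(u)(F'(u+sv)-F'(u))v\|\le s\omega\|v\|^2\quad\text{for } u,\,u+v\in D,\ 0<s<1,\\
&\text{c)}\quad h:=\tfrac12\alpha\omega<1-\lambda,\\
&\text{d)}\quad \overline S\big(x^0,\alpha/(1-\lambda-h)\big)\subset D.
\end{aligned}\tag{2.5}
$$

*Then the iterates converge to a stationary point of $g$, and*

$$\|x^{k+1}-x^k\|\le\Big(\lambda+\frac\omega2\|x^k-x^{k-1}\|\Big)\|x^k-x^{k-1}\|.$$

Condition (2.4) is due to BEN–ISRAEL [1]. We shall need only its pointwise form

$$\ell(x):=\limsup_{y\to x}\frac{\|(\Gamma(y)-\Gamma(x))F(y)\|}{\|y-x\|}\le\lambda\qquad\forall x\in D, \tag{2.6}$$

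which follows from (2.4) by exchanging $x$ and $y$. Since

$$N(y)-N(x)=(\Gamma(y)-\Gamma(x))F(y)+\Gamma(x)(F(y)-F(x)),$$

the bound $\ell(x)\le\lambda$ gives, for fixed $x$ and $y\to x$,

$$N(y)=N(x)+P(x)(y-x)+e,\qquad \|e\|\le(\lambda+o(1))\|y-x\|. \tag{2.7}$$

In particular, (2.6) makes $N$ continuous.

We shall repeatedly use an elementary fact about the upper right Dini derivative $D^+$. If $\varphi$ and $c$ are continuous on $[a,b]$ and $D^+\varphi\le c$ on $[a,b)$, then $\varphi(b)-\varphi(a)\le\int_a^bc$. For instance, if $\ell\le\lambda$ and $\|P\|\le M$ on a segment $[x,y]\subset D$, then (2.7) yields

$$\|N(y)-N(x)\|\le(M+\lambda)\|y-x\|. \tag{2.8}$$

If $P\equiv I$, the same argument gives $\|H(y)-H(x)\|\le\lambda\|y-x\|$. The classical contraction theory [13] then applies, and a convex $D$ contains at most one zero of $N$. The next lemma takes the place of this estimate when $Q\ne0$.

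**Lemma 2.2** *In the orthogonal case, let $\ell\le\lambda$ on a segment $[x,y]\subset D$. Then*

$$\|y-H(y)\|\le\|y-H(x)\|+\lambda\|y-x\|. \tag{2.9}$$

**Proof.** Put $v=y-x$, $x_t=x+tv$ and

$$w(t):=y-H(x_t)=(1-t)v+N(x_t).$$

By (2.7), $w$ is continuous on $[0,1]$. Fix $t<1$ and write $P,Q$ for the projectors at $x_t$. For $h\downarrow0$, (2.7) gives

$$w(t+h)=w(t)-hQv+e,\qquad\|e\|\le\lambda h\|v\|+o(h).$$

By (2.3) we have $Qw(t)=(1-t)Qv$. With $\theta=h/(1-t)\in(0,1]$ it follows that

$$w(t+h)=(1-\theta)\,w(t)+\theta\,Pw(t)+e.$$

As $\|P\|\le1$, we obtain $\|w(t+h)\|\le\|w(t)\|+\|e\|$. Hence $D^+\|w\|\le\lambda\|v\|$ on $[0,1)$, and so $\|w(1)\|\le\|w(0)\|+\lambda\|v\|$. This is (2.9). ■

The term $Qv$ may be as large as $v$ itself. It needs no estimate because it never increases $\|w\|$.

**Theorem 2.3** *In the orthogonal case, assume that*

$$
\begin{aligned}
&\text{a)}\quad \|N(x^0)\|\le\alpha,\\
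&\text{b)}\quad \ell(x)\le\lambda<1\quad\forall x\in D,\\
&\text{c)}\quad \overline S(x^0,\rho_0)\subset D\quad\text{with }\rho_0:=\alpha/(1-\lambda).
\end{aligned}\tag{2.10}
$$

*Then the sequence (2.2) stays in $\overline S(x^0,\rho_0)$ and converges to a point $x^*$ with $\Gamma(x^*)F(x^*)=0$. Moreover,*

$$\|x^{k+1}-x^k\|\le\lambda\|x^k-x^{k-1}\|,\qquad \|x^k-x^*\|\le\frac{\|x^{k+1}-x^k\|}{1-\lambda}\le\lambda^k\rho_0. \tag{2.11}$$

*For the ordinary Gauss–Newton method, $F'(x^*)^TF(x^*)=0$.*

**Proof.** For $x\in D$ define

$$\rho(x):=\frac{\|N(x)\|}{1-\lambda},\qquad S(x):=\overline S(x,\rho(x)). \tag{2.12}$$

Suppose $S(x)\subset D$, and let $y=x-tN(x)$ with $0\le t\le1$. Then $[x,y]\subset D$ and $y-H(x)=(1-t)N(x)$. Lemma 2.2 gives

$$\|N(y)\|\le(1-t+t\lambda)\|N(x)\|. \tag{2.13}$$

Equivalently, $\rho(y)+\|y-x\|\le\rho(x)$, so that

$$S(y)\subset S(x). \tag{2.14}$$

Take $t=1$ and use induction. The balls $S(x^k)$ are nested and lie in $D$, and $\rho(x^{k+1})\le\lambda\rho(x^k)$. Their common point $x^*$ satisfies (2.11), and $N(x^*)=0$ by continuity. The last assertion follows from $\ker A^+=\ker A^T$. ■

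Thus Theorem 2.1 remains true after deleting (2.5.b) and the rank assumption, and putting $\omega=0$ everywhere else. In the same way, the bound on the linearization error can be deleted from the convergence theorem of [1]. The theorems of [5, 7, 8, 10] use a different residual condition, which is vacuous for surjective Jacobians. They are not special cases of Theorem 2.3.

The constants in Theorem 2.3 cannot be improved, even under (2.4). Take $F(x)=(\cos x-c,\ \sin x)^T$ with $0<c<1$. Then

$$F'(y)^+F(x)=\sin(x-y)+c\sin y,\qquad N(x)=c\sin x.$$

For any $\lambda>1-c$, condition (2.4) holds on a small interval around $x^*=0$. As $x^0\to0$,

$$|N(x^1)|/|N(x^0)|\to1-c,\qquad |x^0-x^*|/|N(x^0)|\to1/c.$$

Nor can $\lambda=1$ be admitted in (2.10.b): the function $F(x)=e^x$ has $\ell\equiv1$ on $\mathbb R$ and no stationary point.

Quadratic convergence for compatible problems is not lost. If $F(x^*)=0$ and $\Gamma$ is Lipschitz near $x^*$, then $\ell(x)=O(\|x-x^*\|)$. Lemma 2.2, applied on $[x^{k-1},x^k]$, together with (2.11) then gives $\|x^{k+1}-x^k\|=O(\|x^k-x^{k-1}\|^2)$.

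## 3. Uniqueness of the Residual

In the rank–deficient case the solutions need not be isolated, but one may ask whether they all have the same residual $F(x^*)$. We first consider the continuous analogue of (2.2), which was used for rank–deficient problems by BOGGS [2].

**Lemma 3.1** *Let $\Gamma$ be any outer inverse satisfying (2.6) with $\lambda<1$, and let $S(x)\subset D$. Then the problem*

$$\dot u=-N(u),\qquad u(0)=x$$

*has a solution on $[0,\infty)$ with $S(u(t))\subset S(x)$. It converges to a point $z\in S(x)$ with $N(z)=0$, and*

$$\|H(x)-z\|\le\lambda\rho(x). \tag{3.1}$$

**Proof.** Since $N$ is continuous, there is a $C^1$ solution on a maximal interval. Put $\nu(t)=\|N(u(t))\|$. By (2.3) and (2.7), for $h\downarrow0$,

$$N(u(t+h))=(1-h)N(u(t))+e,\qquad\|e\|\le\lambda h\nu(t)+o(h).$$

Consequently $H(u(t+h))-H(u(t))=-e+o(h)$, and

$$D^+\nu\le-(1-\lambda)\nu,\qquad D^+\|H(u)-H(x)\|\le\lambda\nu.$$

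The first inequality gives $\rho(u(t))+\int_0^t\nu\le\rho(x)$, and therefore $S(u(t))\subset S(x)$. The solution thus stays in a compact subset of $D$ and exists for all $t\ge0$. Its length is at most $\rho(x)$, so it has a limit $z$. As $\nu$ is integrable, $N(z)=0$ and $H(z)=z$. Integrating the second inequality gives (3.1). ■

*For the rest of this section, $\Gamma=(F')^+$ and (2.6) holds with $\lambda<1$.* Define

$$Z:=\{x\in D:F'(x)^TF(x)=0\},\qquad D_0:=\{x\in D:S(x)\subset D\}.$$

The set $D_0$ consists of the starting points admitted by Theorem 2.3. It is open and contains $Z$. For $x\in D_0$, let $\pi(x)\in Z$ be the limit of the iteration started at $x$. The normal equations read

$$\nabla g(x)=F'(x)^TF'(x)N(x). \tag{3.2}$$

**Lemma 3.2** *Let $F\in C^p$ with $p\ge2$, and let $z\in Z$. Then $\ker g''(z)=\ker F'(z)$. Near $z$, the set*

$$W_z:=\{y:P(z)\nabla g(y)=0\}\supset Z$$

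*is a regular level set and a $C^{p-1}$ graph over $z+\ker F'(z)$, with tangent space $\ker F'(z)$ at $z$.*

**Proof.** Write $A=F'(z)$ and $P=P(z)$, and let $v\in\mathbb R^n$. By (2.7), the quotient $N(z+tv)/t$ has, as $t\downarrow0$, a cluster point $Pv+e$ with $\|e\|\le\lambda\|v\|$. Then (3.2) gives

$$g''(z)v=A^TA(Pv+e).$$

Hence $\mathcal R(g''(z))\subset\mathcal R(A^T)$, and symmetry implies $\ker A\subset\ker g''(z)$. If $v=Pv$ and $g''(z)v=0$, then $v+Pe=0$. This gives $\|v\|\le\lambda\|v\|$, so $v=0$. The two kernels therefore agree.

It follows that $Pg''(z)$ vanishes on $\ker A$ and is an automorphism of $\mathcal R(P)$. The implicit function theorem gives the remaining assertions. ■

**Theorem 3.3** *Let $\Gamma=(F')^+$ satisfy (2.6) with $\lambda<1$, and let $U$ be a connected component of $D_0$. Then $Z\cap U$ is a strong deformation retract of $U$; in particular it is nonempty and connected. Suppose in addition that one of the following holds:*

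$$
\begin{aligned}
&\text{a)}\quad \text{condition (2.4)};\\
&\text{b)}\quad \operatorname{rank}F'\text{ is locally constant};\\
&\text{c)}\quad F\in C^p\text{ with }p=\max(n,2).
\end{aligned}\tag{3.3}
$$

*Then $F$ is constant on $Z\cap U$, and $Z\cap U$ is exactly the set of minimizers of $g$ on $U$.*

**Proof.** For $x\in U$, $k=0,1,\dots$ and $0\le t\le1$, put

$$\Phi(x,k+t):=H^k(x)-tN(H^k(x)),\qquad\Phi(x,\infty):=\pi(x).$$

By (2.14) all these points lie in $D_0$. For $s\ge k$, both $\Phi(x,s)$ and $\pi(x)$ lie in $S(H^k(x))$, whose radius is at most $\lambda^k\rho(x)$. Hence $\Phi$ is continuous on $U\times[0,\infty]$, and by connectedness it takes values in $U$. It fixes the points of $Z\cap U$, so it is the required deformation.

Next we show that, under (3.3), each component $F_i$ maps $Z$ onto a set of measure zero. Since $F_i(Z\cap U)$ is an interval, it must then be a single point.

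*Case a).* Let $B\subset D$ be an open ball, and let $F(x_1),\dots,F(x_d)$, with $x_j\in B$, be a basis of $V:=\operatorname{span}F(B)$. For $y\in B$ we have $\mathcal R(F'(y))\subset V$, so $F'(y)^+$ vanishes on $V^\perp$. By (2.4),

$$\|F'(y)^+F(x_j)\|\le\|N(x_j)\|+\lambda\operatorname{diam}B.$$

Thus $(F')^+$ is bounded on $B$, and the nonzero singular values of $F'$ are bounded away from zero there. By continuity the rank is constant on $B$. This reduces a) to b).

*Case b).* Let $z\in Z$ and $r=\operatorname{rank}F'(z)$. By the rank theorem there is a $C^1$ coordinate box around $z$, with coordinates $(a,b)\in\mathbb R^r\times\mathbb R^{n-r}$, in which $F$ depends only on $a$. So does $g$, and hence $Z$ is a union of slices $a=\text{const}$ in this box.

The affine space $T=z+\mathcal R(P(z))$ is transversal to the slice through $z$, so $a|_T$ is a local diffeomorphism at $z$. For $y\in T\setminus\{z\}$ near $z$, (2.7) gives

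$$\|N(y)\|\ge(1-\lambda-o(1))\|y-z\|>0.$$

Therefore $Z$ coincides near $z$ with a single slice. Thus $F$ is locally constant on $Z$, and $F(Z)$ is countable.

*Case c).* We use the theorem of MORSE [11]: the critical values of a real $C^d$ function on an open subset of $\mathbb R^d$, $d\ge1$, have measure zero. Let $Z_r$ be the set of points of $Z$ at which $F'$ has rank $r$, and let $z\in Z_r$. For $y\in Z_r$ near $z$, Lemma 3.2 gives

$$T_yW_z=\ker\big(P(z)g''(y)\big)\supset\ker g''(y)=\ker F'(y).$$

Both ends have dimension $n-r$, so they agree. Hence $y$ is a critical point of $F_i|_{W_z}$.

If $r=0$, then $W_z$ is open and $F_i\in C^n$. If $0<r<n$, then $F_i|_{W_z}$ is of class $C^{p-1}$ with $p-1\ge n-r$. If $r=n$, then $W_z$ is locally a point. In each case $F_i$ maps a neighborhood of $z$ in $Z_r$ onto a null set. Countably many such neighborhoods cover $Z$.

It remains to prove minimality. Let $x\in U$. The trajectory of Lemma 3.1, together with its limit $z$, lies in $D_0$ and hence in $U$. By (3.2),

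$$\frac{d}{dt}g(u)=-\|F'(u)N(u)\|^2\le0.$$

Therefore $g(x)\ge g(z)$, which is the common value of $g$ on $Z\cap U$. Conversely, every minimizer on the open set $U$ is stationary. ■

**Corollary 3.4** *Let $\Gamma=(F')^+$ satisfy (2.6) with $\lambda<1$, and assume one of the conditions (3.3).*

*a) If $D=\mathbb R^n$, then the iteration converges from every starting point to a global minimizer of $g$. The minimizers form a contractible set on which $F$ is constant, and there are no other stationary points.*

*b) Let $x^*\in Z$, $B_R(x^*)\subset D$ and $\sigma:=(1-\lambda)R$. Then $F(z)=F(x^*)$ for every stationary point $z\in B_\sigma(x^*)$. From every $x^0\in B_{\sigma/2}(x^*)$, the iteration converges to a stationary point with residual $F(x^*)$.*

**Proof.** In a) we have $U=\mathbb R^n$. In b), let $U$ be the component of $x^*$ and put $C=(1+\lambda)/(1-\lambda)$. For $x\in B_{\sigma/2}(x^*)$, (2.8) gives

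$$\|x-x^*\|+\rho(x)\le(1+C)\|x-x^*\|<R.$$

Thus $B_{\sigma/2}(x^*)\subset U$. Now let $z\in Z$ with $L:=\|z-x^*\|<\sigma$, and let $x=x^*+t(z-x^*)$, $0\le t\le1$. Applying (2.8) from both ends of the segment, we get

$$\|x-x^*\|+\rho(x)\le\big(t+C\min(t,1-t)\big)L\le\frac L{1-\lambda}<R.$$

Hence $[x^*,z]\subset U$, and Theorem 3.3 applies. ■

Retraction along trajectories is a standard way to prove that a solution set is connected. BOUMAL/CRISCITIELLO/REBJOCK [3] use it for smooth Polyak–Łojasiewicz functions, whose minimizers always form a manifold. In our setting that property depends on the size of $\lambda$.

**Theorem 3.5** *Let $F\in C^2$, and let $\Gamma=(F')^+$ satisfy (2.6) with $\lambda<1/2$. Then, near each of its points $z$, the set $Z$ is a $C^1$ manifold with tangent space $\ker F'(z)$ at $z$. In particular, the rank of $F'$ is locally constant along $Z$.*

**Proof.** Let $K=\ker F'(z)$, and choose $\mu$ with $\lambda/(1-\lambda)<\mu<1$. For small $h\in K$ we have $z+h\in D_0$, and (2.11) and (2.7) give

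$$\|\pi(z+h)-z-h\|\le\rho(z+h)\le\mu\|h\|.$$

For small $v\in K$, the continuous mapping

$$h\mapsto v-Q(z)\big(\pi(z+h)-z-h\big)$$

therefore takes the ball $\{h\in K:\|h\|\le\|v\|/(1-\mu)\}$ into itself. By Brouwer's theorem it has a fixed point $h$. The point $y=\pi(z+h)\in Z$ satisfies

$$Q(z)(y-z)=v,\qquad\|y-z\|\le2\|v\|/(1-\mu).$$

Since $Z\subset W_z$, this $y$ is the point of the graph $W_z$ over $z+v$. Hence $Z=W_z$ near $z$, and Lemma 3.2 completes the proof. ■

## 4. Convergence of Gauss–Newton Methods — the Oblique Case

General outer inverses were studied in [12] and by LEVIN/BEN–ISRAEL [9], again with a bound on the linearization error. The proof of Lemma 2.2 does not extend to them, since it uses $\|P\|\le1$. Lemma 3.1 does apply, and it shows that a bound on the projectors suffices when $\lambda$ is small.

**Theorem 4.1** *Let $\Gamma$ be an outer inverse satisfying (2.6) with $\lambda<1$, and let $\|P(x)\|\le M$ on $D$, where $M\ge1$. Suppose that*

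$$q:=\frac{\lambda(M+\lambda)}{1-\lambda}<1, \tag{4.1}$$

*which holds in particular if $\lambda\le1/(M+2)$. If $\overline S\big(x^0,\|N(x^0)\|/(1-q)\big)\subset D$, then the sequence (2.2) stays in this ball and converges to a zero of $N$, with*

$$\|x^{k+1}-x^k\|\le q\|x^k-x^{k-1}\|.$$

**Proof.** Put $S_q(x)=\overline S(x,\|N(x)\|/(1-q))$, and suppose $S_q(x)\subset D$. Since $q\ge\lambda$, also $S(x)\subset D$. Let $z$ be the point given by Lemma 3.1. Both $z$ and $H(x)$ lie in $S(x)$, so (2.8) and (3.1) yield

$$\|N(H(x))\|=\|N(H(x))-N(z)\|\le(M+\lambda)\lambda\rho(x)=q\|N(x)\|.$$

Hence $S_q(H(x))\subset S_q(x)$, and we conclude as in Theorem 2.3. ■

## 5. An Example and Two Counter–Examples

In this section points of the plane are written $x=(\xi,\eta)^T$.

**The example of Deuflhard and Potra.** Let $F=(f,f,1)^T$ with a scalar $f\in C^2$, and let $\Gamma=(F')^+$. Where $\nabla f(x)\ne0$,

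$$F'(x)^+F(y)=f(y)\,\frac{\nabla f(x)}{\|\nabla f(x)\|^2}.$$

The derivative of $p\mapsto p/\|p\|^2$ is $\|p\|^{-2}$ times a reflection. Therefore

$$\ell(x)=\frac{|f(x)|\,\|f''(x)\|}{\|\nabla f(x)\|^2}. \tag{5.1}$$

Where $\nabla f(x)=0$, we have $\ell(x)=\limsup_{y\to x}\|N(y)\|/\|y-x\|$.

The example of [6, Section 3] is $f=\frac12(\xi^2-\eta^2)$, considered there on a domain away from the origin. On the whole plane we find

$$\ell(x)=\frac{|\xi^2-\eta^2|}{2(\xi^2+\eta^2)}\le\frac12\quad(x\ne0),\qquad\ell(0)=\frac12.$$

So Corollary 3.4.a) applies, and from every starting point each correction is at most half as long as its predecessor. In contrast, (2.5.b) with $u=(\xi,0)^T$ and $v$ parallel to $u$ requires $\omega\ge1/|\xi|$. No Mysovskii constant exists near the origin.

The solution set consists of the two crossing lines $\xi=\pm\eta$, and the rank drops at their intersection. Hence *the bound $1/2$ in Theorem 3.5 is optimal*.

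The convergence statement does not depend on homogeneity. Let $f\in C^2(\mathbb R^n)$ satisfy $f(0)=0$, $\nabla f(0)=0$ and $\|f''-J\|\le\delta<3-2\sqrt2$, where $J$ is a fixed symmetric orthogonal matrix. Then

$$|f(x)|\le\tfrac12(1+\delta)\|x\|^2,\qquad\|\nabla f(x)\|\ge(1-\delta)\|x\|.$$

Theorem 2.3 therefore applies to every starting point, with $\lambda=\frac12(1+\delta)^2/(1-\delta)^2<1$.

**Oblique corrections may cycle.** Let $0<\lambda<1$, $\varepsilon=\lambda/\sqrt2$ and $c=2\pi/(\pi-2)$. On $\mathbb R^2$ define

$$F(x)=\xi+\sin\big(c(\arctan\xi-\eta/\varepsilon)\big),\qquad \Gamma(x)=\begin{pmatrix}1\\ \varepsilon/(1+\xi^2)\end{pmatrix}. \tag{5.2}$$

Differentiation gives $F'\Gamma=1$. Thus $\Gamma$ satisfies all the Penrose equations except the symmetry of $\Gamma F'$, and each correction solves the linearized equation exactly. If $y$ has first coordinate $\zeta$, then

$$\|(\Gamma(y)-\Gamma(x))F(x)\|\le\varepsilon\,\frac{(1+|\xi|)\,|\xi+\zeta|}{(1+\xi^2)(1+\zeta^2)}\,|\xi-\zeta|\le\lambda\|y-x\|.$$

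Here we used $(1+|\xi|)^2\le2(1+\xi^2)$ and $(\xi+\zeta)^2\le(1+\xi^2)(1+\zeta^2)$. So even (2.4) holds on the whole plane.

At $x^0=(1,\varepsilon/2)^T$ we have $F(x^0)=2$ and $\Gamma(x^0)=x^0$, whence $x^1=-x^0$. As $F$ is odd and $\Gamma$ is even, $x^2=x^0$. The iteration cycles, however small $\lambda$ is. Furthermore, since $\varepsilon^2<1/2$ and $c<5.51$,

$$\|P(x)\|\le\sqrt{1+\varepsilon^2}\,\Big(1+\frac{c\sqrt{1+\varepsilon^2}}{\varepsilon}\Big)<\frac{13}\lambda.$$

Let $\lambda_M$ be the supremum of those $\lambda$ for which, in all dimensions, (2.6) and $\|P\|\le M$ on the whole space imply convergence from every starting point. Theorem 4.1 and (5.2) show that

$$\frac1{M+2}\le\lambda_M\le\frac{13}M\qquad(M>13). \tag{5.3}$$

By Theorem 2.3 and the example $e^x$, we have $\lambda_1=1$, since a projector of norm at most one is orthogonal.

**Convexity of $D$ does not make the residual unique.** Let $\varepsilon>0$ and

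$$D=(-2,2)\times(-\varepsilon/4,\varepsilon/4),\qquad f(x)=\eta+\varepsilon(\xi^2-1).$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\varepsilon/2]$ and $1$ on $[0,\infty)$. Put $\varphi=\chi(f)$ for $\xi>0$ and $\varphi=0$ for $\xi\le0$. This function is smooth, because $f<-\varepsilon/2$ for $|\xi|\le1/2$. Also $\nabla\varphi=\theta\nabla f$, where the Lipschitz function $\theta$ equals $\chi'(f)$ for $\xi>0$ and $0$ otherwise.

For $\tau>0$ let $F=(f,\tau\varphi)^T$ and $a=(1,\tau\theta)^T$. Then

$$F'=a\nabla f^T,\qquad (F')^+=\frac{\nabla f}{\|\nabla f\|^2}\,\frac{a^T}{\|a\|^2}.$$

The mapping $p\mapsto p/\|p\|^2$ is nonexpansive on $\{\|p\|\ge1\}$. Hence $(F')^+$ has Lipschitz constant at most $2\varepsilon+\tau\operatorname{Lip}\theta$, while $\|F\|\le4\varepsilon+\tau$. For small $\tau$, condition (2.4) therefore holds with $\lambda=9\varepsilon^2$, which is arbitrarily small.

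Yet $(-1,0)^T$ and $(1,0)^T$ are both stationary, with residuals $0$ and $(0,\tau)^T$. In contrast to the full rank case, the component $U$ in Theorem 3.3 cannot be replaced by a convex domain $D$.

We have not decided whether the assumption (3.3) can be omitted, nor whether the radii in Corollary 3.4.b) are optimal.
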